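\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs,chngcntr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\counterwithin{equation}{section}
\counterwithin{theorem}{subsection}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dn}{^{\downarrow}}

\title{Noise perturbations of copulas: the worst Markov chain for symmetric log-concave laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $(X,Y)$ have copula $C$ and let $Z$ be an independent noise. We study the Markov chain generated by the copula of $(X+Z,Y)$, with no assumption on $C$. When $X$ and $Z$ have symmetric log-concave densities, the Hoeffding upper bound $C=M$ is the worst case: arbitrary functions of the chain are dominated, in the supermodular order, by their monotone rearrangements along the chain obtained from $M$. This gives the exact maxima over $C$ of the mixing coefficients $\alpha_n$, $\rho_n$, $\phi_n$ and $\psi_n$ at every lag, and attained bounds for all convex functions of partial sums. The proof extends Borell's Gaussian noise stability theorem to symmetric log-concave laws on the line, and shows that one-step inequalities of this kind propagate to the whole path of a Markov chain. Among continuous noise laws, only the symmetric log-concave ones give the domination for every uniform $X$.
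\end{abstract}

\section{Introduction}
Inference for a copula-based Markov chain depends on how fast the chain forgets its past, while the copula itself is seldom known exactly. Conditions on a copula that yield mixing were given by Beare (2010) and Longla and Peligrad (2012); Bradley (2005) surveys the mixing conditions. For $\sigma$-fields $\mathscr A,\mathscr B$ and events $A\in\mathscr A$, $B\in\mathscr B$ of positive probability, put $\delta(A,B)=|P(A\cap B)-P(A)P(B)|$. The coefficients used below are
$$\alpha=\sup\delta(A,B),\qquad \phi=\sup\frac{\delta(A,B)}{P(A)},\qquad \psi=\sup\frac{\delta(A,B)}{P(A)P(B)},$$
$$\rho=\sup_{f\in L^2(\mathscr A),\,g\in L^2(\mathscr B)}\mathrm{corr}(f,g),\qquad \beta=\E\sup_{B\in\mathscr B}|P(B|\mathscr A)-P(B)|.$$

Longla et al.\ (2021a) asked how mixing responds to a perturbation of the copula, and obtained results for perturbations that are convex combinations. They also computed the copula of $(X+Z,Y)$, a perturbation considered by Mesiar et al.\ (2019), and raised the question of its effect on mixing. Longla et al.\ (2021b) extended the formulas to random vectors.

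The general tool available for this question is spectral. The one-step maximal correlation of the perturbed chain is at most that of $X$ and $X+Z$, and one can then apply the inequalities of Le\'on and Perron (2004) and Fan et al.\ (2018). These are optimal among all chains with a given maximal correlation. However, they need bounded functions, they say nothing about $\phi$ or $\psi$, and they do not identify the worst chain that a given noise can produce.

We identify that chain when $X$ and $Z$ are \emph{symmetric log-concave}, meaning that each has a log-concave density symmetric about some point. The uniform, normal, logistic and Laplace laws are examples, and $X$ and $Z$ need not be of the same type. The chain obtained from the Hoeffding upper bound is the worst one for all supermodular functionals of the path at once (Theorem \ref{main}).

Three lines of earlier work are close to this result. Without noise, it is the inequality of Lorentz (1953) and Tchen (1980). For normal $X$ and $Z$, its one-step case is the theorem of Borell (1985), extended to several sets by Neeman (2014) and to uniformly log-concave diffusions by Ledoux (2014); supermodular integrands in spaces with reflection symmetries were treated by Draghici (2005). Finally, Hu and Pan (2000) and Ansari and Ritter (2024) compare two Markov chains in the supermodular order, with stochastic monotonicity assumed of both. Here the laws need not be normal, and the smaller chain need not be monotone, reversible or smooth.

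The starting point is the following extension of Borell's theorem, which is new to our knowledge.

\begin{proposition}\label{borell}
Let $X$ and $Z$ be independent and symmetric log-concave. If the Borel sets $A,B$ satisfy $P(X\in A)=P(X\le a)$ and $P(X+Z\in B)=P(X+Z\le b)$, then
$$P(X\in A,\ X+Z\in B)\le P(X\le a,\ X+Z\le b).$$
\end{proposition}

Subsections 1.1 and 1.2 recall copulas and their perturbations. Subsection 1.3 states a rearrangement inequality for Markov chains, and Subsection 1.4 applies it to five perturbations. Section 2 contains the main theorem, its consequences for mixing, its converse and a version for vectors. Section 3 gives examples and comments. The proofs are in Section 4.

\subsection{Copulas and Markov chains}
A copula $C$ is the distribution function of a probability measure $\mu_C$ on $[0,1]^2$ with uniform marginals. We write $M(u,v)=\min(u,v)$, $W(u,v)=\max(u+v-1,0)$, $\Pi(u,v)=uv$ and $C^\top(u,v)=C(v,u)$. The Lebesgue measure of $A$ is $|A|$, and $U$ denotes a uniform variable on $(0,1)$.

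If a Markov chain $(U_0,U_1,U_2)$ has consecutive copulas $C_1$ and $C_2$, then $(U_0,U_2)$ has the fold product
$$C_1*C_2(u,v)=\int_0^1\partial_2C_1(u,t)\,\partial_1C_2(t,v)\,dt$$
as its copula (Darsow et al.\ (1992)). The chain \emph{generated by} $C$ is the stationary Markov chain with uniform marginals whose consecutive copulas equal $C$. The copula of $(U_0,U_n)$ is then the fold power $C^n$. The mixing coefficients of the chain at lag $n$ are those of $\sigma(U_0)$ and $\sigma(U_n)$, and are denoted $\alpha_n(C)$, $\rho_n(C)$, and so on.

\subsection{Perturbations of copulas}
We keep the notation of Longla et al.\ (2021a). For $\theta\in[0,1]$,
$$\tilde C_\theta=(1-\theta)C+\theta\Pi,\qquad \hat C_\theta=(1-\theta)C+\theta M.$$
Let $(X,Y)$ have continuous marginals and copula $C$, and let $(X,Y)$, $Z$, $Z_1$, $Z_2$ be independent. Then $C_5$, $C_6$ and $C_7$ are the copulas of
$$(X+Z,Y),\qquad (X+Z,Y+Z),\qquad (X+Z_1,Y+Z_2).$$
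The marginal laws and the noise laws stay fixed while $C$ varies.

Let $N$, $N_1$ and $N_2$ be the copulas of $(X+Z,X)$, $(X+Z_1,X)$ and $(Y+Z_2,Y)$. Since $(X+Z,X,Y)$ and $(X+Z_1,X,Y,Y+Z_2)$ are Markov chains,
\begin{equation}\label{factor}
C_5=N*C,\qquad C_7=N_1*C*N_2^\top .
\end{equation}
In particular $C_5=N$ when $C=M$. We write $F$ and $G$ for the distribution functions of $X$ and $Z$, $g$ for the density of $Z$, and $F_T$ for the distribution function of $T=X+Z$. Translations do not change copulas, so symmetric laws may be taken centered at $0$.

\subsection{Rearrangements of Markov chains}
For a real random variable $\zeta$, let $\zeta\dn$ be the nonincreasing function on $(0,1)$ such that $\zeta\dn(U)$ has the law of $\zeta$. When $\zeta=f(U_k)$ we write $f\dn$.

A function $\Psi$ is supermodular if $\Psi(x\vee y)+\Psi(x\wedge y)\ge\Psi(x)+\Psi(y)$. For random vectors, $\xi\le_{sm}\eta$ means that $\E\Psi(\xi)\le\E\Psi(\eta)$ for all bounded continuous supermodular $\Psi$. For integrable random variables, $\xi\le_{cx}\eta$ means that $\E\omega(\xi)\le\E\omega(\eta)$ for all convex $\omega$.

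\begin{definition}
For copulas $C$ and $K$, write $C\preceq K$ if
$$\mu_C(A\times B)\le K(|A|,|B|)\quad\text{for all Borel sets }A,B\subset[0,1].$$
Call $K$ a Riesz copula if $K\preceq K$.
\end{definition}

The name refers to the Riesz rearrangement inequality. Every copula satisfies $C\preceq M$. The copulas $M$ and $\Pi$ are Riesz, and transposes and convex combinations of Riesz copulas are Riesz. Proposition \ref{borell} says that $N$ is Riesz when $X$ and $Z$ are symmetric log-concave.

\begin{theorem}\label{path}
Let $(U_0^*,\dots,U_n^*)$ be a Markov chain with uniform marginals whose consecutive copulas $K_1,\dots,K_n$ are Riesz. Let $(U_0,\dots,U_n)$ be a Markov chain on any state space such that, for all $k$ and all measurable $A,B$,
\begin{equation}\label{onestep}
P(U_{k-1}\in A,\ U_k\in B)\le K_k\big(P(U_{k-1}\in A),P(U_k\in B)\big).
\end{equation}
Then, for all times $t_1,\dots,t_m\in\{0,\dots,n\}$, not necessarily distinct, and all measurable real functions $f_1,\dots,f_m$,
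\begin{equation}\label{dom}
\big(f_1(U_{t_1}),\dots,f_m(U_{t_m})\big)\le_{sm}\big(f_1\dn(U^*_{t_1}),\dots,f_m\dn(U^*_{t_m})\big).
\end{equation}
\end{theorem}

When \eqref{dom} holds for all choices of times and functions, we say that $(U_k)$ is \emph{dominated} by $(U_k^*)$. Condition \eqref{onestep} is also necessary for domination, as one sees by taking a product of two indicators. The same choice at times $0$ and $2$ gives the following.

\begin{corollary}\label{product}
If $K_1,K_2$ are Riesz, $C_1\preceq K_1$ and $C_2\preceq K_2$, then $C_1*C_2\preceq K_1*K_2$. In particular $K_1*K_2$ is Riesz.
\end{corollary}

\subsection{Perturbations of copulas and dependence}
Under the conditions below, each perturbation of Subsection 1.2 preserves the relation $\preceq$.

\begin{theorem}\label{five}
Let $K$ be Riesz and $C\preceq K$. Let $(C',K')$ be one of the following pairs.
\begin{enumerate}
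\item $(\tilde C_\theta,\tilde K_\theta)$ or $(\hat C_\theta,\hat K_\theta)$.
\item $(C_5,K_5)$, where $X,Z$ are symmetric log-concave.
\item $(C_7,K_7)$, where $X,Y,Z_1,Z_2$ are symmetric log-concave.
\item $(C_6,K_6)$, where $X,Y,Z$ are symmetric log-concave and the following holds. If $(X^*,Y^*)$ has copula $K$ and the marginals of $(X,Y)$, then for every $c$, $P(Y^*-X^*\le c\,|\,X^*)$ is nondecreasing in $X^*$ and $P(Y^*-X^*>c\,|\,Y^*)$ is nondecreasing in $Y^*$.
\end{enumerate}
Then $K'$ is Riesz, $C'\preceq K'$, and the chain generated by $C'$ is dominated by the chain generated by $K'$.
\end{theorem}

The extra condition in the last case is a form of regression to the mean. It holds for $K=\Pi$, and for Gaussian $K$ with equal normal marginals.

\section{Perturbations of copulas and mixing}
\subsection{On the worst chain}
The choice $K=M$ leaves no restriction on $C$ and leads to the main result.

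\begin{theorem}\label{main}
Let $X$ and $Z$ be symmetric log-concave and let $C$ be any copula. The chain $(U_k)$ generated by $C_5$ is dominated by the chain $(U_k^*)$ generated by $N$. In particular, for all Borel sets $A_k$, all integrable $f_k$ and all convex $\omega$,
\begin{equation}\label{stay}
P(U_1\in A_1,\dots,U_n\in A_n)\le P(U_1^*\le|A_1|,\dots,U_n^*\le|A_n|),
\end{equation}
\begin{equation}\label{cx}
\E\,\omega\Big(\sum_{k=1}^nf_k(U_k)\Big)\le\E\,\omega\Big(\sum_{k=1}^nf_k\dn(U_k^*)\Big).
\end{equation}
If $X,Y,Z_1,Z_2$ are symmetric log-concave, the same statements hold with $C_7$ and $N_1*N_2^\top$ in place of $C_5$ and $N$.
\end{theorem}

Equality holds when $C=M$, the sets are intervals starting at $0$ and the functions are nonincreasing. So, for given laws of the summands, \eqref{cx} gives the exact largest variance, moment generating function and stop-loss transform of a partial sum, at every sample size.

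\subsection{On $\alpha$-, $\rho$-, $\phi$- and $\psi$-mixing}
\begin{theorem}\label{mixing}
Let $X$ and $Z$ be symmetric log-concave.
\begin{enumerate}
\item For every copula $C$ and every $n\ge1$,
$$\alpha_n(C_5)\le\alpha_n(N),\quad \rho_n(C_5)\le\rho_n(N),\quad \phi_n(C_5)\le\phi_n(N),\quad \psi_n(C_5)\le\psi_n(N),$$
with equality for $C=M$ and $C=W$. With $d_n(u,v)=N^n(u,v)-uv$ and suprema over $(0,1)^2$,
$$\alpha_n(N)=\sup d_n,\qquad \phi_n(N)=\sup\frac{d_n}{u},\qquad \psi_n(N)=\sup\frac{d_n}{u\min(v,1-v)}.$$
\item Suppose also that $\log g$ is finite and strictly concave on $\R$. If $\alpha_n(C_5)=\alpha_n(N)$ for some $n\ge2$, then $C=M$ or $C=W$.
\end{enumerate}
\end{theorem}

For these laws, then, all perturbed copulas satisfy one of the four mixing conditions at a given rate if and only if the single copula $N$ does. The second part applies to normal and logistic noise.

\subsection{On rates and $\beta$-mixing}
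The reduction to half-lines also gives a rate that is uniform in $C$.

\begin{proposition}\label{rate}
Let $X$ and $Z$ be symmetric log-concave and centered. Put $p=P(|Z|>|X|)$ and $\varrho=(1-p^2/8)^{1/2}<1$. There is a finite constant $c_0$, depending only on the laws of $X$ and $Z$, such that for every copula $C$,
$$\rho_n(C_5)\le\varrho^{\,n},\qquad \beta_n(C_5)\le c_0\,\varrho^{\,n/2}.$$
\end{proposition}

\subsection{On the assumptions}
Say that the pair $(X,Z)$ is \emph{extremal} if, for every copula $C$, the chain generated by $C_5$ is dominated by the chain generated by $N$.

\begin{theorem}\label{converse}
\begin{enumerate}
\item Let $Z$ have a continuous distribution function. Then $(X,Z)$ is extremal for every $X$ uniform on an interval if and only if $Z$ is symmetric log-concave.
\item Let $X$ have a density $F'$ that is continuous and positive on an open interval and zero elsewhere. Put $J=F'\circ F^{-1}$. Then $(X,Z)$ is extremal for every symmetric log-concave $Z$ if and only if
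\begin{equation}\label{sub}
J(u)=J(1-u),\qquad J(u+v)\le J(u)+J(v)\qquad(u,v>0,\ u+v<1).
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{sub} is the criterion of Bobkov and Houdr\'e (1997) for half-lines to solve the isoperimetric problem. Symmetric log-concave laws satisfy it, because $J$ is then symmetric, positive and concave.

\subsection{On other laws and on vectors}
Other chains can still be compared with a symmetric log-concave model. Let $A^r$ be the open $r$-neighbourhood of $A\subset\R^d$. A random vector $S$ satisfies $(I_F)$ if, for all Borel $A$, all $s$ and all $r>0$,
$$P(S\in A)\ge F(s)>0\quad\Longrightarrow\quad P(S\in A^r)\ge F(s+r).$$
A Borel function $h:\R^d\to[0,1]$ satisfies $(S_G)$ if, for all $x,y,s$,
$$h(x)>G(s)\quad\Longrightarrow\quad h(y)\ge G(s-|x-y|).$$
The first is an isoperimetric inequality. The second is a shift inequality of the type studied by Bobkov (1999).

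\begin{theorem}\label{general}
Let $F$ and $G$ be the distribution functions of symmetric log-concave laws, with associated copula $N$. Let $(S_k)$ be a Markov chain in $\R^d$ with transition kernels $P_k$. Suppose that every $S_k$ satisfies $(I_F)$ and every function $P_k(\cdot,B)$ satisfies $(S_G)$. Then $(S_k)$ is dominated by the chain generated by $N^\top$.
\end{theorem}

\begin{corollary}\label{gauss}
Let $S_{k+1}$ be obtained by applying an arbitrary Markov kernel to $S_k+\sigma\Gamma_k$, where $\sigma>0$ and $\Gamma_k$ is a standard normal vector in $\R^d$ independent of the past. Suppose that each $S_k$ has the law of an $\ell$-Lipschitz image of a standard normal vector, $\ell>0$. Then $(S_k)$ is dominated by the chain generated by the Gaussian copula with correlation $\ell/\sqrt{\ell^2+\sigma^2}$.
\end{corollary}

This bound does not depend on $d$. By Caffarelli (2000), the condition on $S_k$ holds when its density is $e^{-V}$ with $V(x)-|x|^2/(2\ell^2)$ convex. No symmetry is needed.

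\section{Examples and final comments}
\begin{exam}[Uniform laws]\upshape
Let $X$ and $Z$ be uniform on $(0,1)$. Then $N$ is the copula computed by Longla et al.\ (2021a) for the perturbation of $M$. For every $C$ and all sets with $|A|=|B|=1/2$,
$$P(U_0\in A,\ U_2\in B)\le N^2(\tfrac12,\tfrac12)=\frac12-\int_0^{1/2}\frac{(1+x)^3-3x^3}{6}\,dx=\frac{65}{192},$$
and this value is attained. The maximal correlation $\rho_1(N)=1/\sqrt2$ of Dembo et al.\ (2001) gives only $72/192$.
\end{exam}

\begin{exam}[The Frank copula]\upshape
Let $X$ be uniform on $(0,\lambda)$ and let $Z$ be standard logistic. If $u=F_T(w)$, then $N(u,v)=\int_0^v(1+e^{\lambda t-w})^{-1}dt$, so that $e^{-\lambda N}-1=(e^{-\lambda v}-1)/(1+e^{-w})$. Using $N(u,1)=u$ to eliminate $w$ gives
$$N(u,v)=-\frac1\lambda\log\Big(1+\frac{(e^{-\lambda u}-1)(e^{-\lambda v}-1)}{e^{-\lambda}-1}\Big).$$
Thus every Frank copula with positive parameter is Riesz, and it generates the worst chain for a uniform marginal under logistic noise.
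\end{exam}

\begin{exam}[Normal laws]\upshape
Let $X$ and $Z$ be normal and put $r=\mathrm{corr}(X,X+Z)$. For every $C$ and all measurable $f_k$ such that $f_k(U)$ is standard normal, \eqref{cx} gives
$$\sum_{k=1}^nf_k(U_k)\le_{cx}\mathcal N\Big(0,\sum_{i,j=1}^nr^{|i-j|}\Big).$$
No sub-Gaussian bound with variance of order $n$ follows from $\rho_1\le r$ alone (Fan et al.\ (2018), Theorem 2.4).
\end{exam}

We do not claim that $M$ maximizes $\beta_n(C_5)$. Theorem \ref{converse} concerns the full domination, and does not exclude that $M$ maximizes one particular coefficient for other laws. The quadratic perturbation $C+\theta(u-C)(v-C)$ is not treated here.

\section{Proofs}
\subsection{Three lemmas}
The first lemma collects classical facts on majorization.

\begin{lemma}\label{major}
Let $\zeta$ take values in $[0,1]$, and let $H:(0,1)\to[0,1]$ be nonincreasing with $\int_0^1H=\E\zeta$. The following are equivalent:
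\begin{enumerate}
\item[(a)] $\zeta\le_{cx}H(U)$;
\item[(b)] $\int_0^a\zeta\dn\le\int_0^aH$ for all $a$;
\item[(c)] $\E[\zeta\ind_E]\le\int_0^{P(E)}H$ for all events $E$.
\end{enumerate}
It suffices to check (c) for the events $\{\zeta>t\}$. Under these conditions, for bounded nonincreasing $w$,
\begin{equation}\label{parts}
\int_0^1(H-\zeta\dn)\,w=\int_{(0,1)}\Big(\int_0^a(H-\zeta\dn)\Big)\,d(-w)(a)\ge0.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Since the means agree, (a) is equivalent to $\E(\zeta-t)_+\le\int(H-t)_+$ for all $t$. With $t=H(a)$ it gives
\begin{equation}\label{stoploss}
\int_0^a\zeta\dn\le at+\E(\zeta-t)_+\le at+\int_0^1(H-t)_+=\int_0^aH,
\end{equation}
which is (b). Next, (b) gives (c) because $\E[\zeta\ind_E]\le\int_0^{P(E)}\zeta\dn$. For $E=\{\zeta>t\}$, (c) gives $\E(\zeta-t)_+\le\int_0^{P(E)}(H-t)\le\int(H-t)_+$. Formula \eqref{parts} is an integration by parts. \hfill$\square$

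\medskip
The second lemma is also known. Its first part is in Bobkov (1996) and Bobkov and Houdr\'e (1997), and its second part is the Neyman--Pearson lemma.

\begin{lemma}\label{IS}
\begin{enumerate}
\item If $X$ is as in Theorem \ref{converse}(2) and \eqref{sub} holds, then $X$ satisfies $(I_F)$.
\item If $Z$ is symmetric log-concave and $\tau:\R\to[0,1]$ is Borel, then $h(x)=\E\tau(x+Z)$ satisfies $(S_G)$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (1) Extend $J$ to $\R$ with period $1$ and with value $0$ on the integers. By \eqref{sub}, the extension is even and subadditive.

Let $A$ be a finite union of open intervals and put $m(r)=P(X\in A^r)$. This function is absolutely continuous. Summing over the endpoints $e$ of $A^r$, we have $m(r)=\sum\pm F(e)$ and, except for finitely many $r$, $m'(r)=\sum J(F(e))$. Hence $m'\ge J(m)$. So $F^{-1}(m(r))$ has slope at least $1$ while $0<m(r)<1$, which proves the claim for such $A$.

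For general $A$, exhaust $A^\varepsilon$ by finite unions $A_i$ of open intervals. Then $A_i^{r-\varepsilon}\subset A^r$. Let $i\to\infty$ and then $\varepsilon\to0$.

(2) By translation and symmetry, assume that $x=0$ and $y=r>0$. Let $h(0)>G(s)$. We may assume $G(s)>0$, so that $g(s)>0$. Put $\kappa=g(s-r)/g(s)$. By log-concavity, $g(z-r)-\kappa g(z)$ is nonpositive for $z\le s$ and nonnegative for $z\ge s$. Therefore
\begin{equation}\label{NP}
\int\big(\tau(z)-\ind_{\{z\le s\}}\big)\big(g(z-r)-\kappa g(z)\big)\,dz\ge0 .
\end{equation}
This says that $h(r)-G(s-r)\ge\kappa\,(h(0)-G(s))\ge0$. \hfill$\square$

\medskip
The third lemma combines the two properties through the cut criterion of Karlin and Novikoff (1963). For normal $G$, property $(S_G)$ is the Lipschitz estimate for the heat semigroup that appears in Bakry and Ledoux (1996).

\begin{lemma}\label{key}
Let $F$ be a continuous distribution function and $G$ that of a symmetric log-concave law. Let $S$ satisfy $(I_F)$ and $h$ satisfy $(S_G)$, with $0<\E h(S)<1$. Choose $c$ so that $H(v)=G(c-F^{-1}(v))$ has integral $\E h(S)$. Then $h(S)\le_{cx}H(U)$.
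\end{lemma}

\noindent\emph{Proof.} For $0<t<1$, put
$$m(t)=P(h(S)>t),\qquad m^*(t)=P(H(U)>t)=F(c-G^{-1}(t)).$$
Let $0<t'<t$ and $r=G^{-1}(t)-G^{-1}(t')$. By $(S_G)$, the set $\{h>t\}^r$ is contained in $\{h>t'\}$. So $(I_F)$ gives
\begin{equation}\label{propagate}
m(t)\ge F(s)>0\quad\Longrightarrow\quad m(t')\ge F\big(s+G^{-1}(t)-G^{-1}(t')\big).
\end{equation}
If $m(t)>m^*(t)$, the left side holds for some $s>c-G^{-1}(t)$, and hence $m\ge m^*$ on $(0,t)$.

It follows that, for some $t_0\in[0,1]$, $m\ge m^*$ on $(0,t_0)$ and $m\le m^*$ on $(t_0,1)$. The two functions have the same integral. Thus $\int_t^1m\le\int_t^1m^*$ for every $t$, that is, $\E(h(S)-t)_+\le\E(H(U)-t)_+$. \hfill$\square$

\subsection{Proof of Proposition \ref{borell}}
In the setting of Lemma \ref{key}, Lemma \ref{major} gives, for every Borel $A$,
\begin{equation}\label{twoset}
\E[h(S)\ind_A(S)]\le\int_0^{P(S\in A)}G(c-F^{-1}(v))\,dv=N\big(\E h(S),P(S\in A)\big).
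\end{equation}
The equality holds because $F_T(c)=\E h(S)$. The resulting bound is trivial when $\E h(S)$ is $0$ or $1$.

By Lemma \ref{IS} we may take $S=X$ and $h(x)=P(x+Z\in B)$. This proves the proposition. It also shows that $N$ is Riesz whenever $X$ is as in Lemma \ref{IS}(1) and $Z$ is symmetric log-concave.

\subsection{Proof of Theorem \ref{path}}\label{pathproof}
\emph{Step 1: Riesz copulas are monotone.} Let $K$ be Riesz, fix $u$ and put $h=\partial_2K(u,\cdot)$. Then
$$K(u,v)=\int_0^vh\le\int_0^vh\dn=\sup_{|B|=v}\mu_K([0,u]\times B)\le K(u,v).$$
So $K$ is concave in $v$, and likewise in $u$. This means that each coordinate is stochastically increasing in the other.

Build the chain $(U_k^*)$ backwards with conditional quantile functions. Then $(U_0^*,\dots,U_k^*)$ is a function of $U_k^*$ and of independent auxiliary variables, nondecreasing in $U_k^*$. Consequently, a bounded nonincreasing function of $(U_0^*,\dots,U_k^*)$ has a nonincreasing conditional expectation given $U_k^*$.

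\medskip
\emph{Step 2: a linear bound.} We use the greedy bound for supermodular functions; see Lov\'asz (1983). Let $e_j\in\{0,1\}^q$ have ones in exactly the first $j$ places. If $\Psi$ is supermodular on $\{0,1\}^q$, then
$$\Psi(\eta\wedge e_j)-\Psi(\eta\wedge e_{j-1})\le\eta_j\,[\Psi(e_j)-\Psi(e_{j-1})].$$
Summing over $j$,
\begin{equation}\label{greedy}
\Psi(\eta)\le\Psi(0)+\sum_{j=1}^q\eta_j\,[\Psi(e_j)-\Psi(e_{j-1})],
\end{equation}
with equality if $\eta_1\ge\dots\ge\eta_q$. Now let $\eta$ be random with $\E\eta_j=p_j$. Relabel the coordinates so that the $p_j$ decrease, and take expectations in \eqref{greedy}. This gives
\begin{equation}\label{lorentz}
\E\Psi(\eta)\le\int_0^1\Psi\big((\ind_{\{p_j>s\}})_j\big)\,ds .
\end{equation}

\medskip
\emph{Step 3: indicators.} We prove \eqref{dom} for any finite number of indicator functions and any supermodular $\Psi$ on the discrete cube, by induction on $n$. The case $n=0$ is \eqref{lorentz}.

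For $n\ge1$, let $\xi$ collect the indicators at times before $n$. Let $\eta_j=\ind_{\{U_n\in B_j\}}$, $j\le q$, be those at time $n$, numbered so that $b_j=P(U_n\in B_j)$ is nonincreasing. Let $\xi^*$ and $\eta^*$ be the corresponding vectors on the right of \eqref{dom}. Thus $\eta_j^*=\ind_{\{U_n^*\le b_j\}}$. Define
$$h_j(U_{n-1})=P(U_n\in B_j\,|\,U_{n-1}),\qquad \Delta_j(\xi)=\Psi(\xi,e_j)-\Psi(\xi,e_{j-1}),$$
and $w_j(u)=\E[\Delta_j(\xi^*)\,|\,U_{n-1}^*=u]$. Then
\begin{align*}
\E\Psi(\xi,\eta)&\le\int_0^1\E\Psi\big(\xi,(\ind_{\{h_j(U_{n-1})>s\}})_j\big)\,ds\\
&\le\int_0^1\E\Psi\big(\xi^*,(\ind_{\{h_j\dn(U^*_{n-1})>s\}})_j\big)\,ds\\
&\le\E\Psi(\xi^*,0)+\sum_j\int_0^1h_j\dn\,w_j .
\end{align*}
The first line is \eqref{lorentz}, applied conditionally on $U_0,\dots,U_{n-1}$, together with the Markov property. The second is the induction hypothesis: for fixed $s$, all the events now refer to times before $n$. The third is \eqref{greedy}.

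By supermodularity $\Delta_j$ is nondecreasing, and $\xi^*$ is a nonincreasing function of the path. So $w_j$ is nonincreasing by Step 1. The function $H_j=\partial_1K_n(\cdot,b_j)$ is also nonincreasing, and \eqref{onestep} gives condition (c) of Lemma \ref{major} for the level sets of $h_j(U_{n-1})$. By \eqref{parts} and the Markov property,
$$\int_0^1h_j\dn w_j\le\int_0^1H_jw_j=\E[\eta_j^*\Delta_j(\xi^*)].$$
Finally $\eta_1^*\ge\dots\ge\eta_q^*$, so \eqref{greedy} is an equality for $\eta^*$. Hence $\E\Psi(\xi,\eta)\le\E\Psi(\xi^*,\eta^*)$.

\medskip
\emph{Step 4: general functions.} Suppose first that $f_j$ takes finitely many values $y_{j,0}<y_{j,1}<\cdots$. For a binary array $\xi=(\xi_{j,l})$, put $y_j(\xi)=y_{j,0}+\sum_{l\ge1}(y_{j,l}-y_{j,l-1})\xi_{j,l}$ and
$$\Psi_L(\xi)=\Psi(y_1(\xi),\dots,y_m(\xi))-L\sum_j\sum_{l<l'}\xi_{j,l'}(1-\xi_{j,l}).$$
The mixed second differences of $\Psi_L$ in two coordinates with different $j$ are nonnegative, since $\Psi$ is supermodular. Those with the same $j$ are nonnegative for large $L$. So $\Psi_L$ is then supermodular.

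Apply Step 3 to $\Psi_L$ and the events $\{f_j(U_{t_j})\ge y_{j,l}\}$. These events are nested in $l$, and so are their rearrangements. The penalty term therefore vanishes on both sides, and we obtain \eqref{dom}.

For arbitrary $f_j$, apply this to $\pi_i\circ f_j$, where the $\pi_i$ are nondecreasing finite-valued functions converging to the identity. Since $(\pi_i\circ f_j)\dn=\pi_i\circ f_j\dn$ almost everywhere, dominated convergence completes the proof.

\subsection{Proof of Theorem \ref{five} and Theorem \ref{main}}
For Theorem \ref{five} it suffices to prove $C'\preceq K'$. The choice $C=K$ then shows that $K'$ is Riesz, and Theorem \ref{path} gives the domination. Case 1 follows by linearity. Cases 2 and 3 follow from \eqref{factor}, Proposition \ref{borell} and Corollary \ref{product}.

For case 4, let $F_1,F_2$ be the distribution functions of $X,Y$, and take $(X^*,Y^*)$ independent of $Z$. Fix Borel sets $A,B$. We may assume that $a=P(X+Z\in A)$ and $b=P(Y+Z\in B)$ lie in $(0,1)$. Choose $c_1,c_2$ with $P(X+Z\le c_1)=a$ and $P(Y+Z\le c_2)=b$.

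Put $h(z)=P(X+z\in A)$ and $k(z)=P(Y+z\in B)$. Lemmas \ref{IS} and \ref{key}, with $X$ or $Y$ now in the role of the noise, give
$$h(Z)\le_{cx}F_1(c_1-Z),\qquad k(Z)\le_{cx}F_2(c_2-Z).$$
With $c=c_2-c_1$, define
\begin{align*}
\omega_1(u)&=P(F_1(X^*)\le u,\ Y^*-X^*\le c),\\
\omega_2(v)&=P(F_2(Y^*)\le v,\ Y^*-X^*>c).
\end{align*}
Both functions are convex by assumption. Splitting on the event $\{Y^*-X^*\le c\}$ shows that $K(u,v)\le\omega_1(u)+\omega_2(v)$, with equality at every point $(F_1(x),F_2(x+c))$. Conditioning on $Z$ and using $C\preceq K$, we get
\begin{align*}
P(X+Z\in A,\ Y+Z\in B)&\le\E K(h(Z),k(Z))\le\E\omega_1(h(Z))+\E\omega_2(k(Z))\\
&\le\E\omega_1(F_1(c_1-Z))+\E\omega_2(F_2(c_2-Z))\\
&=\E K(F_1(c_1-Z),F_2(c_2-Z))=K_6(a,b).
\end{align*}

The domination in Theorem \ref{main} is the case $K=M$. Products of nonnegative coordinates and convex functions of a sum are supermodular. This gives \eqref{stay}, and \eqref{cx} for bounded $f_k$. For integrable $f_k$, truncate and pass to the limit in $L^1$ with $\omega(x)=(x-t)_+$. The means agree, so the convex order follows.

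\subsection{Proof of Theorem \ref{mixing}}\label{mixproof}
\emph{Part 1.} By Corollary \ref{product}, $C_5^n\preceq N^n$. Apply this to $A\times B$ and $A\times B^c$, where $|A|=a$ and $|B|=b$:
$$-d_n(a,1-b)\le P(U_0\in A,\ U_n\in B)-ab\le d_n(a,b).$$
For $C=M$, the two bounds are attained by $A=[0,a]$ with $B=[1-b,1]$ and $B=[0,b]$ respectively. This gives the inequalities and formulas for $\alpha_n,\phi_n,\psi_n$. For bounded $f_1,f_2$, domination gives $\E f_1(U_0)f_2(U_n)\le\E f_1\dn(U_0^*)f_2\dn(U_n^*)$. Rearrangement preserves means and variances, so $\rho_n(C_5)\le\rho_n(N)$.

A Riesz copula $K$ is radially symmetric. Indeed, the sets $[1-u,1]$ and $[1-v,1]$ give $u+v-1+K(1-u,1-v)\le K(u,v)$, and replacing $(u,v)$ by $(1-u,1-v)$ gives the reverse inequality. Hence $N$ commutes with $W$, and $(N*W)^n$ is $N^n$ or $N^n*W$. Both have the same coefficients.

\medskip
\emph{Part 2.} Let $U_0,V_0,U_1,V_1,\dots,U_n$ be the Markov chain with uniform marginals and consecutive copulas $N,C,N,C,\dots$. For $E\subset[0,1]$, put $h_E(v)=P(U_0\in E\,|\,V_0=v)$. For $0<b<1$, the function $H_b=h_{[0,b]}$ is strictly decreasing. Call $E$ an \emph{end interval} if it equals $[0,|E|]$ or $[1-|E|,1]$ up to a null set.

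\medskip
\emph{Claim. If $0<|E|<1$ and $\int_0^ah_E\dn=\int_0^aH_{|E|}$ for some $a\in(0,1)$, then $E$ is an end interval.}

Use the notation of the proof of Lemma \ref{key}, with $S=X$, $h(x)=P(F_T(x+Z)\in E)$ and $H=H_{|E|}$. Put $t=H(a)$, so that $m^*(t)=a$. Equality in \eqref{stoploss} gives
$$\int_t^1(m-m^*)=0,\qquad\text{and hence}\qquad\int_0^t(m-m^*)=0.$$
If $m(t_1)>m^*(t_1)$ for some $t_1>t$, then \eqref{propagate} gives $m\ge m^*$ on $(0,t)$, with strict inequality near $t$. This is impossible. So $m=m^*$ almost everywhere on $(t,1)$, and $m(t)=a$ by right continuity. Now \eqref{propagate} with $s=c-G^{-1}(t)$ gives $m\ge m^*$ on $(0,t)$. Therefore $m=m^*$ almost everywhere on $(0,1)$.

The function $\vartheta=G^{-1}\circ h$ is $1$-Lipschitz by $(S_G)$, and we have shown that $\vartheta(X)$ has the law of $c-X$. For an independent copy $X'$ of $X$, it follows that $\E(\vartheta(X)-\vartheta(X'))^2=\E(X-X')^2$. Thus $\vartheta(y)=\vartheta(x)-|x-y|$ for some $x\ne y$. After a translation and possibly a reflection, this is equality in \eqref{NP} with $s=\vartheta(x)$. By strict log-concavity, the second factor there vanishes only at $z=s$. So $\{w:F_T(w)\in E\}$ is a half-line up to a null set, and the claim follows.

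\medskip
For a Borel set $B$ with $b=|B|\in(0,1)$, put
$$k(u)=P(U_n\in B\,|\,U_1=u),\qquad l(v)=P(U_n\in B\,|\,V_1=v).$$
Let $k^*,l^*$ be the same functions for $C=M$ and $B=[0,b]$. The conditional densities of $X$ given $T=w$ have a strictly increasing likelihood ratio. Conditioning on $T$ therefore turns a nonconstant nonincreasing bounded function of $X$ into a strictly decreasing function. By iteration, $l^*$ is nonincreasing and nonconstant, and $k^*$ is strictly decreasing. In particular $\alpha_n(N)>0$. By Corollary \ref{product} and Lemma \ref{major}, $k(U)\le_{cx}k^*(U)$ and $l(U)\le_{cx}l^*(U)$.

The supremum defining $\alpha_n(C_5)$ is attained. Indeed $C_5^n$ has a density, so $\mathrm{cov}(f_1(U_0),f_2(U_n))$ is jointly weak-$*$ continuous on the compact set $0\le f_1,f_2\le1$. By bilinearity, a maximizing pair can be replaced by indicators.

Suppose that $\alpha_n(C_5)=\alpha_n(N)$. Then there are $A,B$ with $a=|A|$ and $b=|B|$ in $(0,1)$ such that $P(U_0\in A,U_n\in B)=N^n(a,b)$. By the Hardy--Littlewood inequality and \eqref{parts},
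\begin{equation}\label{chain}
N^n(a,b)=\E[h_A(V_0)k(U_1)]\le\int h_A\dn k\dn\le\int h_A\dn k^*\le\int H_ak^*=N^n(a,b).
\end{equation}
All three inequalities are equalities. By \eqref{parts}, the last one gives $h_A\dn=H_a$, and the middle one then gives $k\dn=k^*$. By the claim, $A$ is an end interval, so $h_A$ is strictly monotone.

For $0<t<1$, the set $E_t=\{k>k^*(t)\}$ has measure $t$, and
$$\int_0^tk^*=\int_{E_t}k=\int h_{E_t}\,l\le\int h_{E_t}\dn\,l^*\le\int H_t\,l^*=\int_0^tk^*.$$
Since $l^*$ is not constant, \eqref{parts} and the claim show that $E_t$ is an end interval. The sets $E_t$ are nested, so they all lie at the same end. Hence $k$ is strictly monotone outside a null set.

By Hoeffding's covariance formula, equality in the first inequality of \eqref{chain} means that $h_A(V_0)$ and $k(U_1)$ are comonotone. So the copula $C$ of $(V_0,U_1)$ is $M$ or $W$.

\subsection{Proof of Proposition \ref{rate}}
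Let $X'$ be a conditionally independent copy of $X$ given $T$. The pair $(X,X')$ has copula $R=N^\top*N$. The Markov operator of $R$ is self-adjoint and nonnegative, with spectral gap $1-\rho_1(N)^2$. Cheeger's inequality (Lawler and Sokal (1988), Theorem 3.5) states that this gap is at least $\chi^2/2$, where
$$\chi=\inf_{0<|A|\le1/2}\mu_R(A\times A^c)/|A|.$$
Since $R$ is Riesz, $\chi$ is the infimum of $P(X\le s<X')/F(s)$ over $s\le0$ with $F(s)>0$.

Fix such an $s$ and put $q_\pm(w)=\int_0^\infty F'(s\pm t)g(w-s\mp t)\,dt$. By symmetry and unimodality, $F'(s+t)\ge F'(s-t)$ and $\int\min(g(w-t),g(w+t))\,dw=P(|Z|>t)$. Therefore
\begin{align*}
P(X\le s<X')&=\int\frac{q_-q_+}{q_-+q_+}\ge\frac12\int\min(q_-,q_+)\\
&\ge\frac12\int_0^\infty F'(s-t)P(|Z|>t)\,dt=\frac12\,\E[F(s)-F(s-|Z|)].
\end{align*}
The function $F$ is log-concave, so $F(s-z)/F(s)\le F(-z)/F(0)=P(|X|\ge z)$ for $z\ge0$. Hence $\chi\ge p/2$ and $\rho_1(N)\le\varrho$. Maximal correlation is submultiplicative under fold products, so $\rho_n(C_5)\le\varrho^n$.

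Let $\nu$ be the density of $N$. At the point $(F_T(w),F(x))$ it equals $g(w-x)/F_T'(w)$. Since $F_T'$ is a log-concave density,
$$I=\iint\nu^{3/2}\le\|g\|_\infty^{1/2}\int(F_T')^{1/2}<\infty.$$
Write $C_5^n=N*Q$, where $\rho_1(Q)\le\varrho^{n-1}$. Split $\nu(u,\cdot)$ into $\min(\nu,L)$, whose $L^2$ norm is at most $L^{1/2}$, and $(\nu-L)_+\le L^{-1/2}\nu^{3/2}$. Center both parts and apply the Markov operator of $Q$, using the $L^2$ norm for the first and the $L^1$ norm for the second. Integrating in $u$ gives
$$\beta_n(C_5)\le\tfrac12\varrho^{n-1}L^{1/2}+IL^{-1/2}.$$
Take $L=\varrho^{1-n}$.

\subsection{Proof of Theorem \ref{converse}}
The pair $(X,Z)$ is extremal if and only if $N$ is Riesz. Necessity is the case $C=M$ with two indicators at consecutive times. Sufficiency follows from \eqref{factor}, Corollary \ref{product} and Theorem \ref{path}. So both ``if'' statements follow from the proof of Proposition \ref{borell}.

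\medskip
\emph{Necessity in part 1.} Let $X$ be uniform on $(0,2a)$. Then
$$P(X\le a\,|\,T=w)=\frac{G(w)-G(w-a)}{G(w)-G(w-2a)}.$$
By Step 1 of Subsection \ref{pathproof} and by continuity, this ratio is nonincreasing on the open set where its denominator is positive. Put $p_j=G(ja)-G((j-1)a)$. Then $p_j/(p_j+p_{j-1})$ is nonincreasing where it is defined. So $(p_j)$ is a log-concave sequence with no internal zeros.

Let $g_a$ be the log-linear interpolation of the values $g_a(ja)=p_j/a$. It is log-concave, and its integral over $[(j-1)a,ja]$ lies between $p_{j-1}$ and $p_j$. Since $G$ is continuous,
$$\sum_j|p_j-p_{j-1}|\le2\max_jp_j\to0\quad\text{as }a\to0.$$
Thus the normalized measures $g_a\,dz$ converge weakly to the law of $Z$. A nondegenerate weak limit of log-concave laws on the line has a log-concave density (Borell (1974)).

For the symmetry, let $X$ be uniform on $(0,1)$. By Subsection \ref{mixproof}, $N$ is radially symmetric, so $(F_T(T),X)$ and $(1-F_T(T),1-X)$ have the same law. Comparing conditional quantiles, which are continuous, gives
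$$F_T(x+G^{-1}(u))=1-F_T(1-x+G^{-1}(1-u))\qquad(0<x,u<1).$$
Hence the function $w+F_T^{-1}(1-F_T(w))$ equals $1+G^{-1}(u)+G^{-1}(1-u)$ on the interval $G^{-1}(u)+(0,1)$. These intervals overlap for nearby $u$. So $G^{-1}(u)+G^{-1}(1-u)$ is constant, and $Z$ is symmetric.

\medskip
\emph{Necessity in part 2.} Let $A$ be a half-line or a union of two separated half-lines, with finite endpoints $e$ inside the support of $X$. Write $a=P(X\in A)=F(s)$. Let $Z$ be uniform on $(-r,r)$ and put $b=P(T\in A^r)$.

Since $X\in A$ implies $T\in A^r$, the Riesz property gives $N(b,a)=a$. This forces $b\ge P(T\le s+r)$. As $r\to0$,
$$b=a+r\sum_eF'(e)+o(r),\qquad P(T\le s+r)=a+rJ(a)+o(r).$$
So $\sum_eF'(e)\ge J(a)$. Upper half-lines give $J(1-u)\ge J(u)$ for all $u$, and hence equality. Two tails of probabilities $u$ and $v$ then give $J(u)+J(v)\ge J(u+v)$.

\subsection{Proof of Theorem \ref{general} and Corollary \ref{gauss}}
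Apply \eqref{twoset} with $S=S_k$ and $h=P_k(\cdot,B)$. This is \eqref{onestep} for the Riesz copula $N^\top$, so Theorem \ref{path} proves Theorem \ref{general}.

For the corollary, let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell (1975)) states that a standard normal vector satisfies $(I_\Phi)$. Hence an $\ell$-Lipschitz image of it satisfies $(I_F)$ with $F=\Phi(\cdot/\ell)$.

Each $P_k(x,B)$ has the form $\E\tau(x+\sigma\Gamma_k)$ with $0\le\tau\le1$. Given $x\ne y$, integrate out the component of $\Gamma_k$ orthogonal to $y-x$. Lemma \ref{IS}(2) then gives $(S_G)$ with $G=\Phi(\cdot/\sigma)$. For these $F$ and $G$, the copula $N^\top$ is Gaussian with correlation $\ell/\sqrt{\ell^2+\sigma^2}$.

\end{document}
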